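# Signed Compression Progress Needs a Stop-Loss Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed compression progress on a sealed audit overstates true improvement by at most $2\Delta_n$, where $\Delta_n$ is the uniform deviation of the audit panel. We ask how much true improvement can be *lost* when this reward chooses among $K$ training sources. For no-regret schedulers such as EXP3, nearly all of it can be lost, however small $\Delta_n$ is.

A different scheduler has a horizon-free guarantee. It stays on one source until the signed reward triggers a trailing stop. For additive concave learning curves with one-step gains at most $L$, it is within $(K-1)(16\Delta_n+L)$ of the best allocation at every time. The constant 16 is optimal within a factor of two among deterministic schedulers.

Transfer between sources changes the exponent. For gross-substitutes learning curves with available progress $B$ and small steps, the same scheduler loses $O(\sqrt{KB\Delta_n}+K\Delta_n)$. This is optimal for deterministic schedulers as $\Delta_n\to0$, and randomization cannot restore a bound linear in $\Delta_n$.

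## 1 Introduction

Learning progress has long been used to decide what a model should study next [1–3]. Mittal and Gupta [4] identified conditions under which this reward can be trusted. Let $\mathcal E$ be a fixed audit loss, and let $\widehat{\mathcal E}_n$ be its estimate on a sealed panel, uniformly accurate to $\Delta_n$. The signed rewards telescope, so their sum satisfies
$$
S_T=\widehat{\mathcal E}_n(\theta_0)-\widehat{\mathcal E}_n(\theta_T)\le \mathcal E(\theta_0)-\mathcal E(\theta_T)+2\Delta_n .
$$
Their protocol passes these rewards to EXP3, which allocates the training steps.

This inequality does not protect the allocation. A scheduler that trains only on noise learns nothing, earns almost nothing, and satisfies it. Moreover, the inequality controls a total, while the scheduler needs to know which source earned it. Every change of source can move up to $2\Delta_n$ of credit to the wrong account.

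We therefore study the *shortfall*: the progress of the best allocation of $T$ steps minus the progress actually made. The question is whether a horizon-free budget for false reward yields a horizon-free budget for shortfall.

**Contributions.** First, we show that every no-regret scheduler can be captured by noise on an ordinary i.i.d. panel, and that EXP3 can be captured even on an exact audit. Second, we give a scheduler with shortfall $O(K\Delta_n+KL)$ for additive learning curves. Third, we prove matching lower bounds and find the exact constant that a deterministic scheduler must pay for this protection when the audit turns out to be perfect. Fourth, we determine the deterministic rate when sources share skills.

| Learning curves | Stop-loss scheduler | Deterministic lower bound | Randomized lower bound |
|---|---|---|---|
| Additive | $8(K-1)D$ | $4(K-1)D$ | $\Omega(KD)$ |
| Gross substitutes | $O(\sqrt{KBD})$ | $\Omega(\sqrt{KBD})$ | $\Omega(B^{2/5}D^{3/5})$ for $K=2$ |

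*Table 1: Worst-case shortfall, with $D=2\Delta_n$, small one-step gains and large $B/D$.*

## 2 Related work

**Learning-progress curricula.** Lopes and Oudeyer [2] justify greedy task selection by diminishing returns. Graves et al. [3] feed progress signals to a variant of EXP3. We keep the reward and the deviation hypothesis of [4] and analyze the allocation they induce.

**Rotting bandits.** Additive concave learning curves define a rested rotting bandit. With exact rewards, Heidari, Kearns and Roth [5] obtain shortfall $(K-1)L$. With conditionally mean-zero noise, Seznec et al. [6, 7] obtain $\widetilde O(\sqrt{KT})$. We borrow their minimum-over-windows index and their comparison with the best remaining gain. Their guarantee does not apply here, because the error of a reused panel is not conditionally centered. A bound that grows with $T$ also becomes vacuous when total progress is bounded.

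**Corrupted and anonymous feedback.** Corruption-robust bandits [8] pay for the total absolute error in the rewards, which here can be of order $\Delta_nT$. Anonymous delayed feedback is closer to our setting, and it is also handled by playing long blocks. Pike-Burke et al. [9] pay an additive term of order $K$ times the delay, for stationary arms. Cesa-Bianchi et al. [10] obtain regret of order $\sqrt T$ against the best fixed arm, for adversarial losses. We allow gains that decay with use, compete with the best allocation, and have no dependence on $T$.

**Policy regret.** External regret and policy regret can be incompatible [11]. Theorem 1 shows that the sampling error of an audit is enough to cause this conflict.

**Tools.** Our stopping rule is a CUSUM test [12]. The constant 4 comes from online bidding [13]. For interacting sources we use M$^\natural$-concavity [14, 15] and the robustness analysis of greedy maximization by Oki and Sakaue [16].

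## 3 Setup: scheduling from an audit ledger

There are $K\ge2$ sources. At each step the scheduler *pulls* one source, meaning that it trains on it, and observes the signed reward $S_t-S_{t-1}$. We call $(S_t)$, with $S_0=0$, the *ledger*. The vector $x_t\in\mathbb N^K$ counts the pulls so far. We write $e_j$ for a unit vector and $|x|=\sum_jx(j)$.

**Definition 1 (Progress function).** A progress function is a map $F:\mathbb N^K\to\mathbb R$ with $F(0)=0$ whose *gains* $\partial_jF(x)=F(x+e_j)-F(x)$ lie in $[0,L]$ and are nonincreasing in every coordinate of $x$. It is *additive* if $F(x)=\sum_jf_j(x(j))$. The gain of step $t$ is $\mu_t=F(x_t)-F(x_{t-1})$.

**Definition 2 (Ledger error).** The ledger has error at most $d$ if
$$
\big|(S_t-S_s)-(F(x_t)-F(x_s))\big|\le d\qquad\text{for all }0\le s<t.
$$
Subject to this bound, it may depend arbitrarily on the history.

**Definition 3 (Shortfall).** Put $\mathrm{OPT}_T=\max_{|y|=T}F(y)$ and $\mathrm{Sh}_T=\mathrm{OPT}_T-F(x_T)$.

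The scheduler does not know $F$. If true audit improvement equals $F(x_t)$, uniform deviation gives $d=2\Delta_n$.

The model also tolerates optimizer noise, bounded forgetting and order effects. Suppose true improvement is only within $J$ of $F(x_t)$ on every trajectory. Then $d=2\Delta_n+2J$, and no schedule beats ours in true improvement by more than $\mathrm{Sh}_T+2J$.

## 4 Theorems

### 4.1 No-regret schedulers: capture by noise

Let $r_{t,j}$ be the reward that source $j$ would earn from the current model at step $t$, and let $j_t$ be the source chosen. External regret is
$$
\mathrm{Reg}_T=\max_j\ \mathbb E\sum_{t\le T}(r_{t,j}-r_{t,j_t}).
$$
For bounded rewards and fixed $K$, horizon-tuned EXP3 has $\mathrm{Reg}_T=O(\sqrt T)$ [17].

**Theorem 1 (No regret implies no progress).** For every odd $n$, every $B>0$ and every $T$, there is a three-source log-loss problem with additive $F$ and $\mathrm{OPT}_T=B$ such that the following holds. An i.i.d. panel of size $n$ has $\Delta_n>0$ always and $\mathbb E\Delta_n\le n^{-1/2}$. Conditionally on any panel with $T\Delta_n>B$, every scheduler satisfies
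$$
\mathbb E F(x_T)\le\frac{B\cdot\mathrm{Reg}_T}{T\Delta_n-B}.
$$

*Proof.* A label is a pair of bits $(y_1,y_2)$, where $y_1=0$ always and $y_2$ is a fair coin. The model holds a counter $m\le T$, initially zero, and a bit $b$. It gives probability $e^{-B(1-m/T)}$ to $y_1=0$ and, independently, probability $2/3$ to $y_2=b$.

Source 1 increments $m$ and redraws $b$ uniformly. Sources 2 and 3 set $b$ to 0 and to 1. The population loss does not depend on $b$, so $F(x)=(B/T)\min\{x(1),T\}$.

If the panel contains $H$ heads, then $\Delta_n=|H/n-1/2|\ln2$, which has the stated properties. The difference $\widehat{\mathcal E}_n-\mathcal E$ is $-\Delta_n$ when $b$ is the panel's majority bit and $+\Delta_n$ otherwise.

Consider the source that sets the majority bit. From every state it earns at least as much as the other noise source. In expectation it earns $\Delta_n-B/T$ more than source 1. Hence $\mathrm{Reg}_T\ge(\Delta_n-B/T)\,\mathbb Ex_T(1)$, which rearranges to the claim. ∎

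The audit distribution does not depend on $T$. So sublinear regret forces the progress to zero as $T$ grows, and keeping a constant fraction of $B$ requires linear regret.

This example uses a finite panel and interference between sources. EXP3 with fixed parameters can fail without either. In the version used in [4], the weights start equal and source $j$ is drawn with probability $p_j=(1-\gamma)w_j/\sum_kw_k+\gamma/K$. Its weight is then multiplied by $\exp(\eta r/p_j)$, where $r$ is the signed reward.

**Proposition 1 (Forgetting and relearning captures EXP3).** Fix $\eta,a,B>0$ and $\gamma\in(0,1)$. Let source 1 pay $B/T$ per pull, and let source 2 pay $-a,+a,-a,\dots$ on its successive pulls. As $T\to\infty$, the expected fraction of the first $T$ steps spent on source 1 tends to $\gamma/2$, the exploration floor.

The proof is in Appendix A.1. The loss $-a$ lowers $p_2$, so the repayment $+a$ is divided by a smaller probability. The cycle cancels in the ledger and still raises the weight.

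### 4.2 Additive curves: a horizon-free shortfall budget

> **Stop-loss scheduler**, with tolerance $D>0$ and margin $c>0$.
>
> Keep a *ceiling* $U_j$ for each source, initially $+\infty$, and repeat the following.
>
> 1. Choose a source $j$ with the largest ceiling, and set $\lambda=\max_{k\ne j}U_k$.
> 2. Begin a *run* of pulls of $j$. After each step $t$, consider all windows $(s,t]$ inside this run, and set
> $$U_j\leftarrow\min\Big\{U_j,\ \min_s\frac{S_t-S_s+D}{t-s}\Big\}.$$
> 3. End the run as soon as one of these windows has $S_t-S_s+D+c\le\lambda(t-s)$.

A run ends when $S_t-\lambda t$ falls $D+c$ below its maximum over the run. If $\lambda=\infty$, the run has one step. The scheduler does not use $T$, $L$ or the amount of progress available.

**Lemma 1 (Runs).** Suppose the ledger error is at most $d\le D$, and put $G=D+d$.

- (a) At all times, $U_j\ge\partial_jF(x_t)$.
- (b) After $\ell$ consecutive steps in a run of $j$ with total gain $P$, we have $U_j\le(P+G)/\ell$.
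- (c) A completed run of length $\ell$ lowers a finite ceiling $U_j$ by at least $c/\ell$.
- (d) In a run, complete or not, the sum of $(\lambda-\mu_t)_+$ over all steps but the last is at most $G+c$.

*Proof.* A window of length $\ell$ and total gain $P$ has $P\le S_t-S_s+D\le P+G$. The upper bound gives (b). The lower bound gives (a), since every later gain of $j$ is at most $P/\ell$.

For (c), the ceiling starts at $\lambda$ or above. The stopping window has some length $h\le\ell$ and brings it to $\lambda-c/h$ or below.

For (d), the steps with $\mu_t<\lambda$ form a final segment of the run. Delete the last step. If any steps remain, they form a window that did not stop the run, so its length and gain satisfy $\lambda\ell<P+G+c$. ∎

**Theorem 2 (Shortfall budget).** If $F$ is additive and the ledger error is at most $d\le D$, then for every $T$,
$$
\mathrm{Sh}_T\le(K-1)\Big(\frac{(D+d+c)^2}{c}+L\Big).
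$$
In particular, $c=2D$ gives $\mathrm{Sh}_T\le(K-1)(8D+L)$.

Each run can lose an amount of order $D$, and the number of runs is unbounded. The proof shows that, judged from time $T$, the losses on each source are dominated by a geometric series.

*Proof.* Let $\lambda^*=\max_j\partial_jF(x_T)$, attained at $j^*$. Call $(\lambda^*-\mu_t)_+$ the *waste* of step $t$. Any allocation of $T$ steps is obtained from $x_T$ by removing some pulls and adding equally many, each of gain at most $\lambda^*$. So $\mathrm{Sh}_T$ is at most the total waste.

Source $j^*$ has no waste, and $U_{j^*}\ge\lambda^*$ up to time $T$ by Lemma 1(a). Fix $j\ne j^*$. Every run of $j$ therefore starts with $U_j\ge\lambda\ge\lambda^*$.

Number the runs of $j$ that contain waste, if there are any, as $1,\dots,m+1$ in time order. Because gains decrease, all of these but the first consist entirely of wasteful steps. By Lemma 1(d), run $m+1$ wastes at most $G+c+L$.

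For $i\le m$, let $\ell_i$ be the number of wasteful steps in run $i$ and let $\beta_i>0$ be their average waste. Let $u_i$ be the value of $U_j-\lambda^*$ at the end of that run. The sequence $\beta_i$ is nondecreasing. Also $u_i\ge0$, because $j$ is chosen again. Lemma 1(b) gives
$$
\ell_i\le\frac{G}{u_i+\beta_i}.\tag{1}
$$
For $i\ge2$, Lemma 1(c) gives $u_{i-1}\ge u_i+c/\ell_i$. Combining this with (1),
$$
u_{i-1}+\beta_i\ge\frac{G+c}{G}\,(u_i+\beta_i).\tag{2}
$$

Put $C=G(G+c)/c$. We claim that
$$
\sum_{k\le i}\beta_k\ell_k\le\frac{C\beta_i}{u_i+\beta_i}.
$$
For $i=1$ this follows from (1). For $i\ge2$, the induction hypothesis, the inequality $\beta_{i-1}\le\beta_i$, and (1) and (2) give
$$
\sum_{k\le i}\beta_k\ell_k\le\frac{C\beta_i}{u_{i-1}+\beta_i}+\frac{G\beta_i}{u_i+\beta_i}
\le\Big(\frac{CG}{G+c}+G\Big)\frac{\beta_i}{u_i+\beta_i}=\frac{C\beta_i}{u_i+\beta_i}.
$$
So the first $m$ runs waste at most $C$. Source $j$ wastes at most $C+G+c+L=(G+c)^2/c+L$ in all. Sum over $j\ne j^*$. ∎

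On the problem of Theorem 1, take $D$ to be a Hoeffding bound on $2\Delta_n$. At any fixed confidence level, the scheduler then makes progress $B-O(n^{-1/2})-2B/T$.

### 4.3 Lower bounds: the $4(K-1)D$ premium

With $c=D$, Theorem 2 gives $(K-1)(9D+L)$ on every admissible ledger and $(K-1)(4D+L)$ on an exact one. The second quantity is paid only because the ledger might have been wrong. Its constant cannot be improved by a deterministic scheduler.

**Theorem 3 (The price of tolerating audit error).** Consider additive instances.

- (a) Let $B\ge3D$ and $T\ge1$. For every randomized scheduler there is an instance, with $F\le B$ and gains at most $B/T$, of one of two kinds. Either the ledger is exact and $\mathbb E\,\mathrm{Sh}_T\ge(K-1)D/4$, or it has error at most $D$ and $\mathbb E\,\mathrm{Sh}_T\ge B/12$.
- (b) Fix any $L>0$. Suppose a deterministic scheduler has bounded shortfall over all times and all instances with ledger error at most $D$. Then the supremum of its shortfall over all times and all instances with an exact ledger is at least $4(K-1)D$.

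*Proof of (a).* Put $a=B/(3T)$. In the base instance, source 1 has gain $a$ on its first $T$ pulls, all other gains are zero, and the ledger is exact. In instance $j\ge2$, source $j$ additionally has gain $2a$ on its first $T$ pulls, and
$$
S_t=F(x_t)-\min\{2a\,x_t(j),D\}.
$$
The two instances give identical rewards until $2a\,x_t(j)>D$. So the event $A_j=\{2a\,x_T(j)>D\}$ has the same probability $q_j$ in both.

The base instance has expected shortfall at least $(D/2)\sum_{j\ge2}q_j$. In instance $j$, outside $A_j$, the shortfall is at least $2aT-(aT+D/2)\ge B/6$. If every $q_j\ge1/2$, the first alternative holds. Otherwise the second does. ∎

Part (b) is proved in Appendix A.2.

### 4.4 Shared skills: a square-root budget

Sources often teach overlapping skills. A simple model is a *laminar* progress function
$$
F(x)=\sum_{A}f_A\Big(\sum_{j\in A}x(j)\Big),
$$
where each $f_A$ is concave and any two of the sets $A$ are nested or disjoint. Our upper bound covers a larger class.

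**Definition 4 (Gross substitutes).** A progress function has gross substitutes if, whenever $|x|\le|y|$ and $x(j)>y(j)$, there is a $k$ with $x(k)<y(k)$ and
$$
F(x)+F(y)\le F(x-e_j+e_k)+F(y+e_j-e_k).\tag{3}
$$

Every M$^\natural$-concave function has this exchange property ([14, Theorem 4.2]; see [16, Section 2]). Laminar functions are M$^\natural$-concave [15, Section 6.3].

**Theorem 4 (Shortfall under transfer).** Suppose $F$ has gross substitutes, the ledger error is at most $D$, and $L\le D$. With $c=2D$, the stop-loss scheduler satisfies, for every $T$,
$$
\mathrm{Sh}_T\le10\sqrt{KD\,F(x_T)}+35KD .
$$

Fix $T$, and let $V(x)=\max\{F(y):y\ge x,\ |y|=T\}$ be the best value still reachable from $x$. The *cost* of step $t$ is $V(x_{t-1})-V(x_t)\ge0$. The costs sum to $\mathrm{Sh}_T$. Part (a) of the next lemma is due to Oki and Sakaue [16].

**Lemma 2 (Costs).**

- (a) If step $t$ pulls $j$ and has positive cost, the cost is at most $\max_{k\ne j}\partial_kF(x_{t-1})-\mu_t$.
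- (b) The costs of successive pulls of one source are nondecreasing.

*Proof.* (a) Let $y$ attain $V(x_{t-1})$. Positive cost implies $x_t(j)>y(j)$. Apply (3) to $x_t$ and $y$. Then $y+e_j-e_k\ge x_t$, so $F(x_t)+V(x_{t-1})\le F(x_{t-1}+e_k)+V(x_t)$.

(b) It suffices to show, for $u\le v$ with $|v|<T$, that
$$
V(u)+V(v+e_j)\le V(u+e_j)+V(v).
$$
Let $y$ attain $V(u)$ and let $z$ attain $V(v+e_j)$. If $y(j)>u(j)$, then $y\ge u+e_j$ and $z\ge v$, and we are done. Otherwise $z(j)>y(j)$, and we apply (3) to $z$ and $y$. We have $z-e_j+e_k\ge v$. Since $y(k)>z(k)\ge u(k)$, we also have $y+e_j-e_k\ge u+e_j$. The inequality follows. ∎

*Proof of Theorem 4.* By Lemmas 2(a) and 1(a), step $t$ costs at most $\min\{L,(\lambda-\mu_t)_+\}$. By Lemma 1(d), each run costs at most $4D+L\le5D$.

Fix a source $j$, and let $B_j$ be the total gain of its pulls. Set aside its last run of positive cost. Number its other runs of positive cost $1,2,\dots$ *backwards* in time. Let run $i$ have length $\ell_i$, cost $w_i$, total gain $P_i$, and final ceiling $u_i\ge0$. Put $\beta_i=w_i/\ell_i$ and $\kappa_i=u_i/\beta_i$.

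Lemma 2(b) gives $\beta_{i+1}\le\beta_i$. Lemma 1(c) gives $u_{i+1}\ge u_i+2D/\ell_i$, and Lemma 1(b) gives $u_i\ell_i\le P_i+2D$. Therefore
$$
\kappa_{i+1}\ge\kappa_i+\frac{2D}{w_i},\qquad w_i\kappa_i\le P_i+2D .
$$
Fix an integer $M\ge1$. Since $w_i\le5D$, every $i>M$ has $\kappa_i\ge2M/5$. We split these runs into two groups.

- If $P_i>2D$, then $w_i\le2P_i/\kappa_i\le5P_i/M$. These runs cost at most $5B_j/M$ in total.
- If $P_i\le2D$, then $w_i\le4D/\kappa_i$, and so $\kappa_{i+1}\ge\frac32\kappa_i$. Summing a geometric series, these runs cost at most $30D/M$.

The other runs cost at most $5D(M+1)$. With $M=\lceil\sqrt{B_j/D+6}\,\rceil$, source $j$ costs at most $10\sqrt{DB_j}+35D$. Sum over $j$, using Cauchy–Schwarz and $\sum_jB_j=F(x_T)$. ∎

The worse exponent is unavoidable. The slowing of a shared skill can conceal a persistent difference between two sources.

**Theorem 5 (Transfer rules out a linear budget).** Fix any $L>0$. In each case below there is a laminar instance with ledger error at most $D$, and a time $T$ with $\mathrm{OPT}_T\le B$, satisfying the stated bound.

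- (a) For every deterministic scheduler and $B\ge4^KD$: $\ \mathrm{Sh}_T\ge\sqrt{KBD}/60$.
- (b) For every randomized scheduler, $K=2$ and $B\ge D$: $\ \mathbb E\,\mathrm{Sh}_T\ge B^{2/5}D^{3/5}/600$.

The proof is in Appendix A.3.

## 5 Where the guarantee breaks

**An understated tolerance loses a constant fraction.** Suppose a scheduler always has expected shortfall below $(K-1)D/4$ on exact ledgers. By Theorem 3(a), it loses $B/12$ on some ledger of error $D$. Thus no scheduler can match Theorem 2 at all error levels simultaneously. It needs a bound on the audit error as an input.

**Plateaus defeat every scheduler.** Drop diminishing returns, and let $T$ be even. Let one uniformly random source yield progress $B$, spread over its pulls $T/2+1,\dots,T$, with all other gains zero. Every reward is zero until some source passes $T/2$ pulls, and at most one source can do so by time $T$. Expected progress is therefore at most $B/K$, even on an exact ledger.

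## 6 Discussion

**Two uses of the deviation budget.** In [4], the number $2\Delta_n$ certifies the reward after training. Here it also sets how far the ledger must fall before the scheduler changes source. Signed accounting is essential to this use, since it makes the error over a run independent of the run's length.

**Why external regret misleads.** Regret credits a rival source with the same audit error at every step. An actual run on that source collects the error only once. Theorem 1 exploits this difference.

## 7 Limitations

The upper bounds assume that progress stays close to a diminishing-returns function of the pull counts. They do not cover prerequisites or large-scale forgetting, and they are vacuous when $\Delta_n$ is. Theorem 1 uses an i.i.d. panel, whereas Theorems 3 and 5 are worst-case over ledgers obeying the deviation bound. We report no experiments.

Two gaps remain. The optimal deterministic worst-case constant for additive curves lies between 4 and 8. Under transfer, the optimal randomized exponent of $D$ lies between $1/2$ and $3/5$.

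## 8 Conclusion

An accurate audit can direct a no-regret scheduler to spend nearly all of its training on noise. With a stop-loss rule, the same rewards give a shortfall bound that does not depend on the horizon. The bound is linear in the audit error for additive curves and of square-root order when sources share skills. Both orders are optimal for deterministic schedulers.

## A Additional theorem details

Where a ledger is specified only along a scheduler's path, take it to be exact elsewhere. Each ledger in A.2 and A.3 keeps $S_t-F(x_t)$ in a fixed interval of length $D$. Taking the history as the model state, it is therefore consistent with uniform deviation $D/2$.

### A.1 Proof of Proposition 1

Let $z=\ln(w_2/w_1)$. Source 2 is drawn with probability
$$
p(z)=\frac{1-\gamma}{1+e^{-z}}+\frac\gamma2 .
$$
The function $\Phi(z)=\int_0^zp$ is a strictly convex increasing bijection of $\mathbb R$, with slope at most 1.

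A pull of source 1 with reward $r\ge0$ lowers $z$, and hence $\Phi$, by at most $2\eta r/\gamma$. A pull of source 2 with reward $r=\pm a$ changes $\Phi$ by
$$
\Phi\big(z+\eta r/p(z)\big)-\Phi(z)=\eta r+\psi(z,r).
$$
Here $\psi$ is continuous in $z$, and it is positive by strict convexity. The partial sums of source 2's rewards are at least $-a$. So for $t\le T$,
$$
\Phi(z_t)\ge\sum\psi-\eta a-2\eta B/\gamma,\tag{4}
$$
where the sum is over the pulls of source 2 so far. In particular, $z_t\ge z_{\min}$ for a constant independent of $T$.

Fix $M>0$. On $[z_{\min},M]$, the function $\psi$ has a positive minimum. By (4), there is an $N_M$, independent of $T$, such that after $N_M$ pulls of source 2 made at $z\le M$, we have $z>M$ through time $T$.

Each step pulls source 2 with probability at least $\gamma/2$. So the expected number of steps made at $z\le M$ is at most $2N_M/\gamma$, and
$$
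\gamma T/2\le\mathbb Ex_T(1)\le2N_M/\gamma+T(1-p(M)).
$$
Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. ∎

### A.2 Proof of Theorem 3(b)

Fix $\varepsilon\in(0,1)$. We simulate the scheduler on an exact ledger and choose the gains as we go, only ever lowering them. Freezing the current gains at any moment defines an additive instance consistent with the simulation.

Sources are *live* or *retired*. Live sources share one gain, called the *level*. Initially all are live and the level is $L$.

**Stages and phases.** Stage $k=1,\dots,K-1$ begins at some time $t$ and level $\Lambda$. Retire source $k$ at a permanent gain $s_k\in(s_{k-1},\Lambda)$, where $s_0=0$, chosen so that $(\Lambda-s_k)t\le\varepsilon D$. Put $a_1=(\Lambda-s_k)/2$.

In phase $i$ of the stage, the level is $s_k+a_i$. Let $p_i$ count the pulls of source $k$ in this phase. End the phase once both of the following hold:

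- $a_ip_i\ge D$;
- its last $M_i=\lceil D/(\varepsilon a_i)\rceil$ steps all pulled live sources.

Then set $a_{i+1}=(1-\varepsilon)D/p_i$, which is at most $(1-\varepsilon)a_i$.

**Every phase ends.** Suppose phase $i$ lasts forever. Each pull of a retired source could be moved to a live one for a gain of at least $a_i$. Shortfall is bounded, so there are finitely many such pulls. The second condition therefore holds eventually, and the final count must satisfy $a_ip_i<D$.

For $l<i$ we also have $a_ip_l\le a_{l+1}p_l<D$. So we can choose $a'\in(a_i,2a_1)$ with $a'p_l\le D$ for all $l\le i$. Build a second instance by making two changes:

- Source $k$ has gain $s_k+a'$ after its retirement.
- In each phase $l<i$ of this stage, the gains of the last $M_l$ steps are lowered by $a'p_l/M_l$.

Gains remain nonincreasing, because $s_k+a'<\Lambda$ and $a'p_l/M_l\le\varepsilon a_l\le a_l-a_{l+1}$. Along the scheduler's path, the new progress minus the old starts each phase at 0 and rises to at most $D$. It returns to 0 by the end of each completed phase.

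The original ledger thus has error at most $D$ for the second instance, and the scheduler behaves identically on it. It pulls source $k$ finitely often, although that source beats the level by $a'-a_i$ forever. Its shortfall is unbounded, a contradiction.

**Ending a stage.** Put $\sigma_i=p_1+\dots+p_i$. The online-bidding argument [13] shows that $\sigma_{i+1}\ge(4-\varepsilon)p_i$ for some $i$. Otherwise the ratios $\rho_i=\sigma_i/\sigma_{i-1}>1$ would satisfy
$$
\rho_{i+1}<(4-\varepsilon)(1-1/\rho_i)\le(1-\varepsilon/4)\rho_i
$$
for all $i\ge2$, which is impossible. End the stage after the first such phase $i+1$. Moving the $\sigma_{i+1}$ pulls of source $k$ to a live source would then gain
$$
a_{i+1}\sigma_{i+1}\ge(1-\varepsilon)(4-\varepsilon)D .
$$
If further stages follow, their levels all exceed $s_{k+1}$. By the choice of $s_{k+1}$, they reduce this amount by at most $\varepsilon D$.

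After the last stage, move all these pulls to source $K$, which is still live. This shows that the shortfall is at least $(K-1)\big((1-\varepsilon)(4-\varepsilon)-\varepsilon\big)D$. Let $\varepsilon\to0$. ∎

Shortfall at time $T$ depends only on the first $T$ gains of each source. The theorem is therefore unchanged if every instance must have bounded $F$, as an entropy floor requires.

### A.3 Proof of Theorem 5

Both parts hide a smoothed copy of the schedule inside a shared learning curve. Fix an integer $h\ge1$, and call $\{(k-1)h+1,\dots,kh\}$ block $k$. Write $v'(m)=v(m)-v(m-1)$.

**Lemma 3 (Causal smoothing).** Let $u(m)=0$ for $m\le0$, with $u'\in[0,1]$. There is a sequence $v$, also zero for $m\le0$, with $v'\in[0,1]$ and $0\le u-v\le3h$. On each block, $v'(m)-v'(m-1)$ is a constant of absolute value at most $1/h$, determined by $u$ on earlier blocks.

*Proof.* Let $\alpha_k$ be the average of $u'$ on block $k$. For $m=(k-1)h+r$ with $1\le r\le h$, set
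$$
v'(m)=\alpha_{k-2}+\frac rh(\alpha_{k-1}-\alpha_{k-2}).
$$
The claims about $v'$ are immediate. Summing gives $v(kh)=u((k-2)h)+\frac{h+1}2\alpha_{k-1}$, which lies between $u((k-2)h)$ and $u((k-1)h)$. So for $m$ in block $k$,
$$
u((k-3)h)\le v(m)\le u((k-1)h)\le u(m)\le u((k-3)h)+3h.\qquad∎
$$

**Proof of (a).** Form $M=\lfloor K/2\rfloor$ pairs of sources. Any leftover source has gain zero. Put $A=B/(5M)$ and $N=\lceil\sqrt{3A/D}\,\rceil$. The hypothesis $B\ge4^KD$ gives $N\ge3^{M-1}\ge M$ and $N\le2\sqrt{3A/D}$. For $k\le M$, set
$$
h_k=3^{k-1}h_1,\qquad T_k=Nh_k,\qquad\Lambda_k=A/T_k,\qquad\varepsilon_k=\Lambda_k/N,
$$
with the integer $h_1$ so large that $3\Lambda_1\le L$. Note that $\varepsilon_k\le\Lambda_M$ for all $k$.

Pair $k$ has a shared curve $g_k$, a function of its total number of pulls. We simulate the scheduler in stages of lengths $T_1,\dots,T_M$. Pulls of pair $k$ made before stage $k$ have gain $3\Lambda_k$. Its $m$-th pull from the start of stage $k$ has provisional gain $\Lambda_k(3-m/T_k)$, for $m\le T_k$. During stage $k$, the ledger reports the progress under these gains, with the earlier pairs finalized as described below.

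*Case 1: pair $k$ gets fewer than $T_k/2$ pulls in its stage.* Stop the construction. Keep the provisional gains, followed by gain $\Lambda_M$, and let later pairs keep their constant gains. During this stage the other sources had gains at most $\Lambda_k$, while the provisional gains are at least $2\Lambda_k$. Spending the whole stage on pair $k$ would have gained at least $A/2\ge MA/(4N)$ more.

*Case 2: otherwise.* Some member $b$ of the pair gets at least $T_k/4$ pulls in the stage. Let $z$ be its count at the start of the stage. Let $u(m)$ count its pulls among the pair's first $m$ pulls of the stage, and take $v$ from Lemma 3 with $h=h_k$. Finalize the pair in three steps:

1. Add $\varepsilon_kv'(m)$ to the gain of $g_k$ on the $m$-th pull made in the stage.
2. Set all subsequent gains of $g_k$ to $\Lambda_M$.
3. Add the concave term $-\varepsilon_k(x(b)-z)_+$ to $F$.

The curve $g_k$ is concave, because $\varepsilon_k/h_k=\Lambda_k/T_k$ and its gains during the stage are at least $2\Lambda_k$. All gains of $F$ are nonnegative, because $\varepsilon_k\le\Lambda_M$. Progress at earlier stages is unchanged. During stage $k$, the ledger exceeds the finalized progress by
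$$
\varepsilon_k(u-v)\in[0,\,3A/N^2]\subseteq[0,D].
$$

If Case 2 occurs at every stage, move the pulls of each chosen source $b$ beyond its count $z$ to its partner. This gains at least $\varepsilon_kT_k/4=A/(4N)$ per pair. So in either case, at the time $T$ when the construction ends,
$$
\mathrm{Sh}_T\ge\frac{MA}{4N}\ge\frac1{40}\sqrt{\frac{5MBD}3}\ge\frac{\sqrt{KBD}}{60},
$$
using $M\ge K/3$.

It remains to bound $\mathrm{OPT}_T$. Let $k$ be the last stage, and note that each stage $l$ ends by time $1.5T_l$. Gains above $3\Lambda_k$ occur only among the first $1.5T_l$ pulls of a pair $l<k$. They contribute at most $4.5A$ per pair. The remaining pulls contribute at most $3\Lambda_kT\le4.5A$. Hence $\mathrm{OPT}_T\le4.5MA\le B$. ∎

**Proof of (b).** Put
$$
N=\lceil(B/D)^{2/5}\rceil,\qquad T=Nh,\qquad\Lambda=\frac B{3T},\qquad\varepsilon=\frac{\Lambda}{10N^{3/2}},
$$
with $h$ so large that $3\Lambda\le L$. Draw $\zeta_1,\dots,\zeta_N$ independently with density $\varphi^2$, where $\varphi(z)=\sqrt2\sin(\pi z)$ on $[0,1]$ and $\varphi=0$ elsewhere.

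Let $g$ be the concave curve whose gain starts from $3\Lambda$, falls by $\Lambda\zeta_k/T$ at each step of block $k$, and is constant after step $T$. Its gains lie in $[2\Lambda,3\Lambda]$. For $b\in\{1,2\}$, define
$$
F_b(x)=g(|x|)-\varepsilon x(b),\qquad S_t=g(t)-\varepsilon v(t),
$$
where $v$ is the smoothing of $u(t)=x_t(b)$. The ledger error is at most $3\varepsilon h=B/(10N^{5/2})\le D$. Also $\mathrm{OPT}_T\le B$ and $\mathrm{Sh}_T=\varepsilon x_T(b)$.

Fix the scheduler's random seed. At each step of block $k$, the reward falls by $(\Lambda/T)Y_k$, where $Y_k=\zeta_k+s_{k,b}$. By Lemma 3, the shift $s_{k,b}$ is determined by $Y_1,\dots,Y_{k-1}$, and
$$
|s_{k,b}|\le\frac{\varepsilon T}{\Lambda h}=\frac1{10\sqrt N}.
$$
The schedule is the same function of $Y=(Y_1,\dots,Y_N)$ for both values of $b$.

Let $p_b$ be the density of $Y$. We have $\|\varphi(\cdot-s)-\varphi\|_2^2\le s^2\|\varphi'\|_2^2=\pi^2s^2$. So, given any past, the two conditional laws of $Y_k$ have Hellinger affinity at least $1-\pi^2/(50N)$. Integrating out $Y_N,\dots,Y_1$ in turn gives $\int\sqrt{p_1p_2}\ge1-\pi^2/50>0.8$. By Cauchy–Schwarz, $\int\min(p_1,p_2)\ge0.8^2/2=0.32$.

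Since $x_T(1)+x_T(2)=T$, it follows that
$$
\mathbb E_1x_T(1)+\mathbb E_2x_T(2)\ge0.32\,T .
$$
Average over the seed. Some fixed $b$ and $\zeta$ then give
$$
\mathbb E\,\mathrm{Sh}_T\ge0.16\,\varepsilon T=\frac{0.16\,B}{30N^{3/2}}\ge\frac{B^{2/5}D^{3/5}}{600},
$$
using $N\le2(B/D)^{2/5}$. ∎

## References

[1] J. Schmidhuber. Formal theory of creativity, fun, and intrinsic motivation (1990–2010). *IEEE Transactions on Autonomous Mental Development*, 2010.

[2] M. Lopes and P.-Y. Oudeyer. The strategic student approach for life-long exploration and learning. *ICDL*, 2012.

[3] A. Graves, M. Bellemare, J. Menick, R. Munos and K. Kavukcuoglu. Automated curriculum learning for neural networks. *ICML*, 2017.

[4] A. Mittal and D. Gupta. Signed compression progress on a sealed audit is Goodhart-resistant. arXiv:2606.11417, 2026.

[5] H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

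[6] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric and M. Valko. Rotting bandits are not harder than stochastic ones. *AISTATS*, 2019. arXiv:1811.11043.

[7] J. Seznec, P. Ménard, A. Lazaric and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.

[8] T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

[9] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.

[10] N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *JMLR*, 2022.

[11] R. Arora, M. Dinitz, T. Marinov and M. Mohri. Policy regret in repeated games. *NeurIPS*, 2018.

[12] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[13] M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

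[14] K. Murota and A. Shioura. M-convex function on generalized polymatroid. *Mathematics of Operations Research*, 1999.

[15] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[16] T. Oki and S. Sakaue. No-regret M$^\natural$-concave function maximization: stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.

[17] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
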